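# Quantile Panel Data Models without Growth Conditions: Unequal Group Sizes and the 3/2 Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when the coefficients of a quantile panel data model can be estimated at the parametric rate although the groups do not grow. With unrestricted, quantile-dependent group effects, existing Gaussian inference requires group sizes to diverge with the number of groups $m$. We show that dispersion in sizes can replace growth. If sizes are drawn from a fixed distribution with a regularly varying tail $S(t)$, then $\sqrt m$-consistent estimation is possible if and only if $\int^\infty t^{-5/2}S(t)^{-1}dt<\infty$. For Pareto tails, the exponent must be below $3/2$. This range includes Zipf's law and distributions with a finite mean. Sizes may depend on the group effects when the regressors are discrete or group-level and the model holds at every quantile. Otherwise we assume that they do not. The rate is attained by a multilevel minimum distance estimator, whose cluster-robust $t$-statistic is asymptotically normal with no condition linking $m$ to the minimum group size. The same estimator attains the exact minimax rate beyond the threshold. The lower bounds hold in a Gaussian random intercept model, and additional smoothness does not move the threshold.

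## 1 Introduction

Applied to panel or grouped data, quantile regression (Koenker and Bassett, 1978) measures how a treatment changes the distribution of outcomes within groups. The group effects may differ across quantiles, so each group has an unknown function of its own. Melly and Pons (2025) estimate such models in two steps. They run a quantile regression in every group and then regress the fitted values on the regressors by instrumental variables. Different instruments give fixed effects, random effects, Hausman–Taylor and grouped IV estimators.

With $m$ groups of size $n$, the first step has a bias of order $1/n$ that does not average out. Their adaptive inference therefore requires $m(\log n)^2/n\to0$. Applications look very different. One of their samples has about 19,000 groups with 145 births on average, after the smallest groups have been dropped. They name inference with finite $n$ as the first open problem of their approach.

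We approach this problem through a feature of the data that is usually set aside for notational convenience: groups have unequal sizes. Cities and firms, for example, have approximately Pareto size distributions with exponent near one (Gabaix, 1999; Axtell, 2001). Suppose that we sample more and more groups from a fixed size distribution. Most groups remain small, and the groups large enough to have negligible bias form a vanishing fraction of the sample. Can the parametric rate nevertheless be attained?

Our first contribution is an estimator that attains it. We apply the two-step method to small blocks from all groups. We then estimate how the result would change if the block size were doubled, using only the groups large enough to show this, and repeat at successive sizes. The changes telescope. At block size $t$, the change in a group has variance of order $t^{-3/2}$, so few groups are needed to estimate its mean. If the tail exponent of the size distribution is below $3/2$, the estimator is asymptotically normal and correctly centered. The minimum group size may be fixed or may grow at any speed, and the degree of group heterogeneity need not be known.

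Our second contribution shows that no method can do better. Let $n$ be the minimum size, let $t_k=2^kn$, and let $S_k$ be the probability that a group has at least $t_k$ members. For regularly varying size distributions with exponent above one, the squared minimax rate is
$$
\frac{\sigma^2+1/n}{m}+\sum_{k\ge1}\frac1{t_k^2+mS_kt_k^{3/2}},
$$
with no logarithmic gap. Here $\sigma$ measures the group heterogeneity that the instruments do not remove. The lower bound covers $\sigma=0$ for individual-level regressors and $n^{-1/2}\lesssim\sigma\lesssim1$ for group-level regressors. The first term is the rate of Melly and Pons. The second is the exact price of the incidental parameters.

Our third contribution concerns sizes that are informative about the group effects, as they usually are in observational data. The bias in large groups then need not resemble the bias in small ones. We show that this does not matter for discrete or group-level regressors when the model holds at all quantiles. In that case the bias of the coefficient depends only on the common coefficient function. We also show that some such link across sizes is necessary.

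In the literature on large panels, Kato, Galvao and Montes-Rojas (2012) and Galvao, Gu and Volgushev (2020) obtain centered normal limits for fixed effects slopes under conditions that imply $m/n\to0$. Chetverikov, Larsen and Palmer (2016) treat group-level regressors. Arellano, Higgins and Weidner (2026) and Chiang and Wu (2026) derive the leading bias of the unsmoothed fixed effects estimator. With a jackknife and additional smoothness, they allow $m=o(n^3)$. All these results let group sizes diverge. With bounded sizes, one generally obtains only bounds (Rosen, 2012; Chernozhukov et al., 2013) unless the group effects are restricted (Canay, 2011; Arellano and Bonhomme, 2016).

The telescoping device comes from multilevel Monte Carlo (Giles, 2008; Rhee and Glynn, 2015). The closest earlier work is Blanchet, Glynn and Pei (2019). They compare an estimate with the average of its two half-sample versions and randomize the sample size, which gives unbiased simulation of quantiles and other functionals. Our upper bound builds on their idea. Two recent preprints show that unequal or adaptive replication improves minimax rates for functionals of latent means (arXiv:2612.50815; arXiv:2612.50848). In those problems the analyst chooses the sample sizes. We take the size distribution as given. To our knowledge, the characterization of the distributions that permit $\sqrt m$ estimation, the matching minimax rate, and the result for informative sizes are new.

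Section 2 presents the model and the estimator. Section 3 gives the upper and lower bounds. Section 4 draws their consequences for panel and grouped data, and Section 5 concludes. Proofs are in the Appendix.

## 2 Model and Multilevel Estimator

### 2.1 Quantile Model

Group $j=1,\dots,m$ has $n_j$ records and a type $v_j$ of unrestricted dimension. The type includes all group-level variables, observed or not. We write $E_j$ for expectation given $(v_j,n_j)$. Fix $\tau\in(0,1)$ and a unit vector $\eta\in\mathbb R^K$. The target is $\eta'\delta(\tau)$, where $\delta(\tau)$ is the coefficient vector in one of two settings.

**Regression data (R).** Record $i$ contains an outcome $y_{ij}$ and regressors $x_{ij}=(x_{1ij}',x_{2j}')'$, which may be continuous. At the quantile of interest,
$$
Q(\tau,y_{ij}\mid x_{ij},v_j)=x_{ij}'\delta(\tau)+\alpha_j(\tau). \tag{1}
$$
We write the right side as $\tilde x_{ij}'\beta_j$, where $\tilde x_{ij}=(1,x_{1ij}')'$. The record also contains $K$-vectors $w_{ij}$ and $w^*_{ij}$. The instrument $z_{ij}$ is $w_{ij}$ plus the mean of $w^*$ over the other records of the group. Define
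$$
D_j=\frac1{n_j}\sum_iz_{ij}x_{ij}',\qquad \zeta_j(\tau)=E_j[z_{ij}]\,\alpha_j(\tau).
$$

**Cell data (C).** Each group has a fixed number $L$ of cells. Cell $\ell$ has observed $K$-vectors of regressors $x_{\ell j}$ and instruments $z_{\ell j}$, which are part of $v_j$. Record $i$ contains one outcome $y_{i\ell j}$ from each cell, so $n_j$ is the smallest cell count. For every $u\in(0,1)$,
$$
Q(u,y_{i\ell j}\mid v_j)=x_{\ell j}'\delta(u)+\alpha_{\ell j}(u). \tag{2}
$$
Define
$$
D_j=\sum_\ell z_{\ell j}x_{\ell j}',\qquad \zeta_j(u)=\sum_\ell z_{\ell j}\,\alpha_{\ell j}(u).
$$

**Remark 1 (Choice of instruments).** In (R), a coordinate with $w^*=0$ is an ordinary instrument, one with $w^*=-w$ uses within variation, and one with $w=0$ uses between variation. This covers the exactly identified pooled, fixed effects, between, Hausman–Taylor and grouped IV estimators. For fixed effects we take $x_{ij}=x_{1ij}$ and absorb the group-level terms into $\alpha_j$. Then $\zeta_j=0$.

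**Remark 2 (Examples of cells).** With $L=1$, (2) is the grouped IV model without individual-level covariates. Cells can also be the values of a discrete covariate, or the periods in which a county is sampled. In the last case, $x_{\ell j}$ can include period dummies.

### 2.2 Multilevel Minimum Distance Estimators

A *block* $B$ is a subset of the records of one group. We first define the instrumented fitted values $H_j(B)$ of a block.

In (R), let $\hat\beta_j(B)$ be the coefficient from the $\tau$-quantile regression of $y_{ij}$ on $\tilde x_{ij}$ in $B$. We take the solution of smallest norm. To ensure that moments exist, we replace it by zero if its norm exceeds $M|B|$, where $M\ge1$ is any fixed constant. Let $z_{ij}(B)$ be the instrument computed as if $B$ were the whole group. In (C), let $\hat y_{\ell j}(B)$ be the $\lceil\tau|B|\rceil$-th smallest outcome of cell $\ell$ in $B$. Then
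$$
H_j(B)=\frac1{|B|}\sum_{i\in B}z_{ij}(B)\,\tilde x_{ij}'\hat\beta_j(B)\quad\text{in (R)},\qquad
H_j(B)=\sum_\ell z_{\ell j}\,\hat y_{\ell j}(B)\quad\text{in (C)}.
$$

Suppose that all groups have at least $n$ records. For $k\ge0$, put
$$
t_k=2^kn,\qquad I_{jk}=1\{n_j\ge t_k\},\qquad m_k=\sum_jI_{jk},\qquad S_k=P(n_j\ge t_k).
$$
When $I_{jk}=1$, choose one or more blocks of size $t_k$ by a rule that depends only on $n_j$. For instance, take $\lfloor n_j/t_k\rfloor$ consecutive blocks. Let $\Delta_{j0}$ be the average of $H_j(B)$ over the blocks of size $t_0$. For $k\ge1$, let $\Delta_{jk}$ be the average, over the blocks of size $t_k$, of
$$
H_j(B)-\tfrac12\{H_j(B')+H_j(B'')\}, \tag{3}
$$
where $B'$ and $B''$ are the first and second halves of $B$.

The second stage is one IV regression at each level:
$$
\hat\delta_k=\Big(\sum_jI_{jk}D_j\Big)^{-1}\sum_jI_{jk}\Delta_{jk},\qquad
\hat\delta=\sum_{k=0}^{\hat\kappa}\hat\delta_k,\qquad
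\hat\kappa=\max\{k\ge1:m_k\ge\sqrt{t_k}\}. \tag{4}
$$
The maximum of an empty set and the inverse of a singular matrix are read as zero. The standard error is clustered by group:
$$
\widehat{se}^{\,2}=\sum_{j=1}^m\Big[\sum_{k=0}^{\hat\kappa}I_{jk}\,\eta'\Big(\sum_{j'}I_{j'k}D_{j'}\Big)^{-1}(\Delta_{jk}-D_j\hat\delta_k)\Big]^2 .
$$
No density, bandwidth or tail exponent is estimated.

**Remark 3 (Relation to the jackknife).** The difference (3) is also the basis of the half-panel jackknife of Dhaene and Jochmans (2015). The jackknife extrapolates from it using a bias expansion. Estimator (4) measures the next difference in larger groups, so it needs no expansion.

## 3 Asymptotic Theory

### 3.1 Preliminaries: Assumptions, First Stage, and Telescoping

The distribution of the data, including $n$, $\sigma$ and $S_k$, may change with $m$. The dimensions, $\tau$, $M$ and the constant $C_0$ below are fixed. The limit results are therefore uniform over the distributions that satisfy the assumptions. The letters $c$ and $C$ denote positive constants that do not depend on $m$, $n$ or $\sigma$.

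**Assumption 1 (Sampling).** *Groups are i.i.d. Given $(v_j,n_j)$, the records of group $j$ are i.i.d. with a law that depends only on $v_j$. We have $n_j\ge n$, where $n\ge2$ in (R) and $n\ge1$ in (C).*

**Assumption 2 (Covariates and instruments).** *The regressors, $w_{ij}$, $w^*_{ij}$ and $z_{\ell j}$ have norm at most $C_0$. Whenever $S_k>0$, the matrix $\bar D_k=E[D_j\mid n_j\ge t_k]$ satisfies $\|\bar D_k^{-1}\|\le C_0$. In (R), the eigenvalues of $E_j[\tilde x_{ij}\tilde x_{ij}']$ are at least $1/C_0$.*

**Assumption 3 (Conditional distribution).** *Given the regressors and $v_j$, each outcome has a density that is bounded by $C_0$, is $C_0$-Lipschitz, and is at least $1/C_0$ at the $\tau$-quantile. In (R), $E\|\beta_j\|^8\le C_0$. In (C), $E_j|y_{i\ell j}-Q(\tau,y_{i\ell j}\mid v_j)|^8\le C_0$.*

**Assumption 4 (Group effects).** *$E[\zeta_j(\tau)]=0$ and $E[\|\zeta_j(\tau)\|^4\mid n_j]\le\sigma^4$, where $0\le\sigma\le C_0$.*

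**Assumption 5 (Link across sizes).** *In (R), $n_j$ is independent of $v_j$. In (C), for every $u$ and every $k$ with $S_k>0$,*
$$
\eta'\bar D_k^{-1}E[\zeta_j(u)\mid n_j\ge t_k]=0 .
$$

The smoothness required in Assumption 3 is no stronger than in Melly and Pons (2025). In (R), Assumption 5 holds by construction when the numbers of sampled individuals are randomized.

In (C), Assumption 5 says only that the instruments still identify $\eta'\delta(u)$ after small groups are dropped. Two cases are of particular interest:

- *Fixed effects.* If $\alpha_{\ell j}=\alpha_j$ and $\sum_\ell z_{\ell j}=0$, then $\zeta_j\equiv0$. The assumption holds under arbitrary dependence among sizes, regressors and group effects.
- *Grouped IV.* If $L=1$ and the model has an intercept, the assumption holds for every slope when $\operatorname{Cov}(z_{1j},\alpha_{1j}(u)\mid n_j\ge t_k)=0$. The distribution of the group effect may vary freely with size.

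**Lemma 1 (First-stage expansion).** *Under Assumptions 1–5, let $h_j=E_j[D_j]\delta(\tau)+\zeta_j(\tau)$. For every block of size $t\ge n$,*
$$
H_j(B)=h_j+\frac1t\sum_{i\in B}\lambda_{ij}+r_j(B).
$$
*Here $\lambda_{ij}$ depends only on record $i$ and $v_j$, and*
$$
E_j\lambda_{ij}=0,\qquad\|\lambda_{ij}\|\le M_j,\qquad (E_j\|r_j(B)\|^4)^{1/4}\le M_jt^{-3/4},\qquad\|E_jr_j(B)\|\le M_j/t
$$
*for a function $M_j$ of $v_j$ with $E[M_j^4\mid n_j]\le C$.*

The order $t^{-3/4}$ goes back to Kiefer (1967), and the $1/t$ bias is studied by Franguridi, Gafarov and Wüthrich (2020). We include a proof because an exact threshold requires uniform moment bounds without logarithmic factors.

The term $h_j$ and the linear term cancel in (3). To state the consequence, define
$$
\delta_k=\bar D_k^{-1}E[\Delta_{jk}\mid n_j\ge t_k],\qquad e_{jk}=\Delta_{jk}-D_j\delta_k,
$$
$$
\nu_0=(\sigma^2+1/n)^{1/2},\qquad\nu_k=t_k^{-3/4}\quad(k\ge1).
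$$

**Lemma 2 (Telescoping across sizes).** *Under Assumptions 1–5:*

*(i) $\big|\eta'\big(\sum_{k=0}^\kappa\delta_k-\delta(\tau)\big)\big|\le C/t_\kappa$ whenever $S_\kappa>0$.*

*(ii) $E[\|e_{jk}\|^4\mid n_j]\le C\nu_k^4$ on the event $n_j\ge t_k$.*

### 3.2 Rate of Convergence and Adaptive Inference

Define
$$
\Gamma_k=\frac1{t_k^2+mS_kt_k^{3/2}},\qquad\Gamma=\sum_{k\ge1}\Gamma_k,\qquad R^2=\frac{\sigma^2+1/n}m+\Gamma .
$$
The first theorem puts no restriction on the shape of the size distribution.

**Theorem 1 (Rate of convergence).** *Let Assumptions 1–5 hold. If $m\to\infty$ and $\Gamma\to0$, then*
$$
\eta'(\hat\delta-\delta(\tau))=O_p(R).
$$

In a balanced panel, $\Gamma$ is of order $n^{-2}$, the usual squared bias. When $S_k$ decays slowly, $\Gamma$ decreases with $m$ even if $n$ is fixed.

Inference requires that the variance bound $\nu_0^2$ be attained up to a constant. It suffices to assume this among the smallest groups.

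**Assumption 6 (Nondegenerate variance).** *$E[(\eta'\bar D_0^{-1}e_{j0})^2\,1\{n_j<2n\}]\ge\nu_0^2/C_0$.*

**Theorem 2 (Adaptive inference without a growth condition).** *Let Assumptions 1–6 hold and $m\to\infty$. Suppose that one of the following conditions holds.*

*(a) $S_k\ge s_k$ for a fixed positive sequence with*
$$
\sum_{k\ge1}\frac{2^{-3k/2}}{s_k}<\infty. \tag{5}
$$

*(b) $\Gamma=o(\nu_0^2/m)$.*

*Then $\widehat{se}$ is of exact order $\nu_0/\sqrt m$ in probability, and*
$$
\frac{\eta'(\hat\delta-\delta(\tau))}{\widehat{se}}\xrightarrow{d}N(0,1).
$$
*Under (b), or under (a) with $n\to\infty$, we also have $m\,\widehat{se}^{\,2}/E[(\eta'\bar D_0^{-1}e_{j0})^2]\xrightarrow{p}1$.*

Under (a), the sequence $n$ is arbitrary and can be constant. The heterogeneity $\sigma$ can be zero, fixed, or vanishing at any speed. The last statement says that the correction has no first-order variance cost once $n$ diverges, however slowly.

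### 3.3 Lower Bounds

We call the sizes *regular with exponent $a$* if $S_k=s_k$ for a fixed positive sequence with $s_{k+1}/s_k\to2^{-a}$. Every fixed distribution with a regularly varying tail is regular. So is $n_j=\lfloor nP_j\rfloor$, for any sequence $n$, if $P(P_j\ge t)=t^{-a}$ for $t\ge1$.

The lower bounds hold in the random intercept model
$$
y_{ij}=\alpha_j+\Phi^{-1}(u_{ij})+d_{ij}\,\vartheta(u_{ij}),\qquad\alpha_j\sim N(0,\sigma_\alpha^2),\quad u_{ij}\sim U(0,1). \tag{6}
$$
The $\alpha_j$ and $u_{ij}$ are mutually independent, and independent of the sizes and the binary treatments $d_{ij}$. We consider two cases:

- *Group-level treatment.* Here $d_{ij}=d_j$ is a fair coin, and the regressors and instruments are $(1,d_j)'$. This belongs to both (R) and (C), with $\sigma=2\sigma_\alpha$.
- *Individual-level treatment.* The $d_{ij}$ are independent fair coins in (R), or define two cells in (C). With the fixed effects instrument, $\sigma=0$.

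Only $\vartheta$ is unknown. It ranges over the functions for which $\Phi^{-1}+\vartheta$ is increasing and Assumption 3 holds, with $C_0$ fixed and sufficiently large. Let $f_\vartheta$ be the density with quantile function $\Phi^{-1}+\vartheta$, and let $\varphi$ be the standard normal density.

**Theorem 3 (Minimax lower bound).** *In either case of (6), let the sizes be regular with exponent $a\in(1,\infty)$, and let $n^{-1/2}\le\sigma_\alpha\le1$.*

*(i) There is $c>0$, depending only on $\tau$ and $(s_k)$, such that for all $m$ and $n$ and every estimator $\hat\vartheta$,*
$$
\sup_\vartheta P_\vartheta\big(|\hat\vartheta-\vartheta(\tau)|\ge cR\big)\ge\tfrac14 .
$$

*(ii) Suppose that $n$ is fixed and (5) fails. For every $A<\infty$, there are sequences $\vartheta_{m,+}$ and $\vartheta_{m,-}$ such that, for all large $m$ and every estimator,*
$$
\max_\pm P_{\vartheta_{m,\pm}}\big(\sqrt m\,|\hat\vartheta-\vartheta_{m,\pm}(\tau)|\ge A\big)\ge\tfrac14 .
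$$
*The functions $f_{\vartheta_{m,\pm}}/\varphi-1$, and each of their derivatives, are $O(m^{-1/2})$ in the supremum norm.*

Theorem 1 and part (i) show that $R$ is the minimax rate. Part (ii) shows that bounds on further derivatives cannot restore the $\sqrt m$ rate. Its proof uses only $S_k\le Cs_k$, so it also covers bounded, exponential and lognormal sizes.

The exponent $3/2$ arises here for a different reason than in Lemma 1. Move the $\tau$-quantile by $\varepsilon$ with a ripple of width $t^{-1/2}$ in the distribution function. If $\alpha_j$ were known, each individual would provide information of order $\varepsilon^2\sqrt t$. But a group with $N$ members locates $\alpha_j$ only to within $N^{-1/2}$, so the ripple is almost invisible unless $N\gtrsim t$. About $mt\,P(n_j\ge t)$ individuals belong to such groups. The total information is thus of order $\varepsilon^2mt^{3/2}P(n_j\ge t)$. The proof makes this argument precise and combines ripples of all widths.

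## 4 Consequences for Panel and Grouped Data

### 4.1 A Fixed Size Distribution

**Corollary 1 (The 3/2 threshold).** *Let $n_j$ have a fixed distribution whose tail $S(t)=P(n_j\ge t)$ is regularly varying. Estimation at the rate $\sqrt m$, uniformly over Assumptions 1–5, is possible if*
$$
\int_n^\infty\frac{dt}{t^{5/2}S(t)}<\infty .
$$
*If the integral diverges, it is impossible in each of the submodels (6).*

For $S(t)\asymp t^{-a}$ with $1<a<3/2$, the average group size converges to a finite constant. Nevertheless, $\eta'\hat\delta$ converges at the square root of the total number of observations.

### 4.2 Growth Conditions with Pareto Sizes

Let $S_k=2^{-ak}$ with $a>1$, and suppose that $\mu=m/\sqrt n\ge2$. Then
$$
\Gamma=n^{-2}\sum_{k\ge1}\big(4^k+\mu\,2^{(3/2-a)k}\big)^{-1}.
$$
Splitting the sum where $2^{k(a+1/2)}$ crosses $\mu$ gives the following table.

| Exponent | Order of $\Gamma$ | Minimax error, $n$ fixed | Inference at rate $\sqrt{mn}$ when $\sigma=0$ | Inference at rate $\sqrt m$ when $\sigma\asymp1$ |
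|---|---|---|---|---|
| $a<3/2$ | $m^{-1}n^{-3/2}$ | $m^{-1/2}$ | no growth condition | no growth condition |
| $a=3/2$ | $m^{-1}n^{-3/2}\log\mu$ | $(\log m/m)^{1/2}$ | $\log m=o(n^{1/2})$ | $\log m=o(n^{3/2})$ |
| $a>3/2$ | $n^{-2}\mu^{-4/(2a+1)}$ | $m^{-2/(2a+1)}$ | $m^{2a-3}=o(n^{2a-1})$ | $m^{2a-3}=o(n^{4a})$ |

The conditions in the last two columns are sufficient by Theorem 2. By Theorem 3, they are necessary for the stated rates once $o$ is replaced by $O$. As $a\to\infty$, they become $m=o(n)$ and $m=o(n^2)$. Up to logarithms, these are Assumptions 7(c) and 7(b) of Melly and Pons (2025).

### 4.3 Comparison with Dropping Small Groups and with Balanced Designs

Consider a group-level treatment with $\sigma\asymp1$ and $S(t)\asymp t^{-a}$. Common practice is to drop groups below some size $t$. This leaves a bias of order at most $1/t$ and a variance of order $t^a/m$. The best cutoff gives an error of order $m^{-1/(2+a)}$. Under Zipf's law this is $m^{-1/3}$, whereas (4) attains $m^{-1/2}$. The next result shows that the gain requires both a link across sizes and unequal sizes.

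**Proposition 1 (Both ingredients are needed).** *Consider (6) with a group-level treatment and $\sigma_\alpha=1$.*

*(i) Let $P(n_j\ge t)\le Ct^{-a}$ for all $t\ge1$. Allow $\vartheta$ to depend on $n_j$, subject to $\vartheta(\tau)$ being common to all sizes. For every $a'\in(0,a)$, the bound of Theorem 3(i) holds with $m^{-1/(2+a')}$ in place of $R$.*

*(ii) Let $n_j=n$ for all $j$. For every $\iota>0$, the bound holds with $(mn)^{-1/3-\iota}$ in place of $R$.*

*The constants may depend on the tail bound, $a'$ and $\iota$.*

In (i), the model and the instrument are valid at $\tau$ for every group size, and only Assumption 5 is dropped. Discarding small groups is then essentially optimal.

Part (ii) concerns the design of a clustered experiment with a budget of $N$ individuals. Under Assumption 3, no balanced design improves on the error $N^{-1/3}$ by a power of $N$. Drawing the cluster sample sizes from a Pareto law with $1<a<3/2$ gives an error of order $N^{-1/2}$ at expected cost $N$.

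## 5 Conclusion

In quantile panel data models, the incidental parameter problem is governed by the upper tail of the size distribution. Below the exponent $3/2$, Gaussian inference at the parametric rate needs no growth condition. Above it, no estimator attains that rate with a fixed size distribution. One estimator, built from group-level quantile regressions and linear IV, attains the minimax rate on both sides.

The results have limits. They are pointwise in $\tau$, assume conditional independence within groups, and use an exactly identified second stage. We establish optimal rates but not optimal constants, and we have not studied finite-sample performance. The main open case combines continuous individual-level regressors with informative sizes. The first-stage bias then depends on the group effect function, and the argument for Lemma 2 does not apply.

## A Proofs

For a random variable, $\|\cdot\|_r$ denotes the $L^r$ norm.

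### A.1 Proof of Lemma 1: First-stage expansion

We begin with a single quantile regression. Let $(y_i,x_i)$, $i\le t$, be i.i.d., with $x_i\in\mathbb R^p$ bounded and the eigenvalues of $E[x_ix_i']$ bounded away from zero. Let the conditional $\tau$-quantile be $x_i'b_0$, and let the conditional density $f$ satisfy the density conditions of Assumption 3. Put
$$
\psi_i(b)=x_i(\tau-1\{y_i\le x_i'b\}),\qquad\Psi(b)=E\psi_i(b),\qquad\hat\Psi_t(b)=\frac1t\sum_{i\le t}\psi_i(b),
$$
and $J=E[f(x_i'b_0\mid x_i)x_ix_i']$. Let $\hat b$ be any measurable minimizer of the check loss. Define $\varrho=\min(\|\hat b-b_0\|,1)$ and $\mathcal A=\{\varrho<1\}$.

**Lemma 3 (One quantile regression).** *For all $t\ge1$ and $l\ge0$,*
$$
P(\varrho\ge l/\sqrt t)\le Ce^{-cl^2}.
$$
*The remainder $r=(\hat b-b_0)1_{\mathcal A}-J^{-1}\hat\Psi_t(b_0)$ satisfies $\|r\|_4\le Ct^{-3/4}$ and $\|Er\|\le C/t$.*

*Proof.* We use the following consequence of Theorems 2.6.7 and 2.14.1 of van der Vaart and Wellner (1996). For a measurable VC-subgraph class $\mathcal F$ with envelope $F$ and empirical measure $P_t$,
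$$
\Big\|\sup_{g\in\mathcal F}|(P_t-P)g|\Big\|_8\le Ct^{-1/2}\big\|(P_tF^2)^{1/2}\big\|_8, \tag{7}
$$
where $C$ depends only on the VC index.

*Tail bound.* Any $p+1$ regressor vectors are linearly dependent, and the outcomes have conditional densities. Almost surely, therefore, no $b$ fits more than $p$ observations exactly. The subgradient condition gives $\|\hat\Psi_t(\hat b)\|\le C/t$. The Lipschitz condition gives
$$
\|\Psi(b)+J(b-b_0)\|\le C\|b-b_0\|^2. \tag{8}
$$
For a unit vector $e$, the function $s\mapsto-e'\Psi(b_0+se)$ is nondecreasing. By (8), it is at least $cs$ for small $s>0$. Hence
$$
c\varrho\le\|\Psi(\hat b)\|\le\sup_b\|\hat\Psi_t(b)-\Psi(b)\|+C/t .
$$
The supremum has mean at most $C/\sqrt t$ by (7), and the bounded differences inequality gives the tail bound. In particular, $P(\mathcal A^c)\le Ce^{-ct}$ and $\|\varrho\|_8\le C/\sqrt t$.

*Fourth moment.* Let
$$
W(s)=\sup_{\|b-b_0\|\le s}\|\hat\Psi_t(b)-\Psi(b)-\hat\Psi_t(b_0)\|.
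$$
The coordinates of $\psi_i(b)-\psi_i(b_0)$ form VC-subgraph classes with envelope $C1\{|y_i-x_i'b_0|\le Cs\}$. The number of observations in this strip is binomial with mean at most $Cst$. So (7) gives $\|W(s)\|_8\le C\sqrt{s/t}$ for $s\ge1/t$. By Hölder's inequality,
$$
\|W(\varrho)\|_4\le\sum_{l\ge1}\|W(l/\sqrt t)\|_8\,P\big(\varrho\ge(l-1)/\sqrt t\big)^{1/8}\le Ct^{-3/4}.
$$
On $\mathcal A$, (8) implies $\|r\|\le C(W(\varrho)+\varrho^2+1/t)$. On $\mathcal A^c$, $r$ is bounded. This proves the bound on $\|r\|_4$.

*Mean.* We use an exchangeability argument familiar from conformal prediction (Gibbs, Cherian and Candès, 2025). Add an independent observation $t+1$, and let $b^+$ be the minimum-norm solution for all $t+1$ observations.

Suppose that the last residual is positive at $b^+$. Then it is at least as large at $\hat b$. Otherwise, a small move from $b^+$ toward $\hat b$ would strictly reduce the last loss and, by convexity, would not increase the sum of the first $t$ losses. The symmetric statement holds for a negative residual.

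Thus $\psi_{t+1}(\hat b)=\psi_{t+1}(b^+)$ unless the last residual is zero at $b^+$. By exchangeability, this has probability at most $p/(t+1)$. Exchangeability also gives $E\psi_{t+1}(b^+)=E\hat\Psi_{t+1}(b^+)=O(1/t)$. Hence $E\Psi(\hat b)=E\psi_{t+1}(\hat b)=O(1/t)$. Finally, (8) gives
$$
\|E[(\hat b-b_0)1_{\mathcal A}]\|\le C\{1/t+E\varrho^2+P(\mathcal A^c)\}\le C/t.\qquad\blacksquare
$$

*Proof of Lemma 1.* We argue conditionally on $(v_j,n_j)$.

In (C), apply Lemma 3 to each cell with $x_i=1$. The order statistic minimizes the check loss. Its error is at most $\max_{i\in B}|y_{i\ell j}-Q(\tau,y_{i\ell j}\mid v_j)|$. The error on $\mathcal A^c$ therefore has $L^4$ norm at most $Ct^{1/8}P(\mathcal A^c)^{1/8}\le C/t$. Multiplying by $z_{\ell j}$ and summing over cells proves the lemma with $M_j=C$.

In (R), write $\hat\beta_j(B)-\beta_j=(\hat b-\beta_j)1_{\mathcal A}+r^*$. On $\mathcal A^c$, $\|r^*\|\le Mt+\|\beta_j\|$. On $\mathcal A$,
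$$
\|r^*\|=\|\hat b\|\,1\{\|\hat b\|>Mt\}\le(1+\|\beta_j\|)^2/t .
$$
Thus $\|r^*\|_4\le C(1+\|\beta_j\|^2)/t$.

We have $H_j(B)=\hat\Sigma\hat\beta_j(B)$, where $\hat\Sigma=t^{-1}\sum_{i\in B}z_{ij}(B)\tilde x_{ij}'$. For every $t\ge2$, the mean of $\hat\Sigma$ is
$$
\Sigma_j=E_j[w_{ij}\tilde x_{ij}']+E_j[w^*_{ij}]E_j[\tilde x_{ij}]' ,
$$
and $\Sigma_j\beta_j=h_j$ by (1). Up to a term bounded by $C/t$, $\hat\Sigma$ is the same expression with block means in place of expectations. Hence $\hat\Sigma-\Sigma_j$ is a mean of bounded, centered i.i.d. terms plus a remainder of $L^4$ norm $O(1/t)$. Also $\|\hat\Sigma-\Sigma_j\|_8\le C/\sqrt t$. Now expand
$$
H_j(B)-h_j=\Sigma_j(\hat\beta_j(B)-\beta_j)+(\hat\Sigma-\Sigma_j)\beta_j+(\hat\Sigma-\Sigma_j)(\hat\beta_j(B)-\beta_j).
$$
The last term has $L^4$ norm at most $\|\hat\Sigma-\Sigma_j\|_8\|\varrho\|_8+C\|r^*\|_4$. Lemma 3 then gives the result with $M_j=C(1+\|\beta_j\|^2)$. Assumptions 3 and 5 bound $E[M_j^4\mid n_j]$. $\blacksquare$

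### A.2 Proof of Lemma 2: Telescoping across sizes

**Part (i).** Let $h_j^{(t)}$ be the mean of the block statistic computed from $t$ independent records of type $v_j$. It is defined whether or not $t\le n_j$, and Lemma 1 gives $\|h_j^{(t)}-h_j\|\le M_j/t$. Put $\theta(t)=\eta'\bar D_0^{-1}Eh_j^{(t)}$. Since $Eh_j=\bar D_0\delta(\tau)$, we have $|\theta(t)-\eta'\delta(\tau)|\le C/t$.

We claim that, for all $t\ge n$ and all $k$ with $S_k>0$,
$$
\eta'\bar D_k^{-1}E[h_j^{(t)}\mid n_j\ge t_k]=\theta(t). \tag{9}
$$
In (R), this follows from independence, because $h_j^{(t)}$ and $E_jD_j$ depend only on $v_j$.

In (C), let $b_t$ be the density of the $\lceil\tau t\rceil$-th smallest of $t$ independent uniform variables. The quantile transformation and (2) give
$$
h_j^{(t)}=\int_0^1\{D_j\delta(u)+\zeta_j(u)\}\,b_t(u)\,du .
$$
The integrand is absolutely integrable over $u$ and $v_j$ by Assumptions 3 and 4. By Fubini's theorem and Assumption 5, the left side of (9) equals $\int\eta'\delta(u)b_t(u)du$. This does not depend on $k$, which proves (9).

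It follows that $\eta'\delta_0=\theta(t_0)$ and $\eta'\delta_k=\theta(t_k)-\theta(t_{k-1})$ for $k\ge1$. The sum up to $\kappa$ is $\theta(t_\kappa)$.

**Part (ii).** For $k\ge1$, $\Delta_{jk}$ is an average of terms $r_j(B)-\{r_j(B')+r_j(B'')\}/2$. Lemma 1 gives $E[\|\Delta_{jk}\|^4\mid n_j]\le C\nu_k^4$ and $\|\delta_k\|\le C/t_k$. Since $D_j$ is bounded, the claim follows.

For $k=0$,
$$
e_{j0}=(\Delta_{j0}-h_j)+\zeta_j(\tau)+(E_jD_j-D_j)\delta(\tau)-D_j(\delta_0-\delta(\tau)).
$$
Given $n_j$, the first, second and fourth terms have $L^4$ norms at most $C/\sqrt n$, $\sigma$ and $C/n$. The third term is zero in (C). In (R), its norm is at most $C/\sqrt n$, because $\delta(\tau)=\bar D_0^{-1}Eh_j$ is bounded. $\blacksquare$

### A.3 Proof of Theorem 1: Rate of convergence

**Step 1: the number of levels.** Let
$$
\kappa_-=\max\{k\ge1:mS_k\ge2\sqrt{t_k}\},\qquad\kappa_+=\max\{k\ge1:mS_k\ge\sqrt{t_k}/2\},
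$$
and write $T=t_{\kappa_-}$. The ratio $mS_k/\sqrt{t_k}$ falls by a factor of at least $\sqrt2$ at each level, so $\kappa_-\le\kappa_+\le\kappa_-+4$. Also $\Gamma_{\kappa_-+1}\ge1/(12T^2)$. Thus $T^{-2}\le12\Gamma$ and $T\to\infty$.

The ratio $m_k/\sqrt{t_k}$ is nonincreasing in $k$. Chebyshev's inequality for $m_{\kappa_-}$ and $m_{\kappa_++1}$ therefore gives $P(\kappa_-\le\hat\kappa\le\kappa_+)\to1$.

Unless otherwise indicated, sums over $k$ now run from $0$ to $\kappa_+$. By the definition of $\kappa_+$,
$$
\epsilon_m^2:=\sum_k\frac1{mS_k}\le\frac1m+\frac{2\log_2t_{\kappa_+}}{\sqrt{t_{\kappa_+}}}\to0,\qquad
\Omega^2:=\sum_k\frac{\nu_k^2}{S_k}\le\nu_0^2+3m\Gamma. \tag{10}
$$

**Step 2: moments.** Let $\xi_{jk}=I_{jk}\eta'\bar D_k^{-1}e_{jk}/S_k$, which has mean zero. For $r\in\{2,4\}$ and $k_1\le\dots\le k_r$, Lemma 2(ii) and Hölder's inequality given $n_j$ yield
$$
E|\xi_{jk_1}\cdots\xi_{jk_r}|\le C\,\frac{\nu_{k_1}\cdots\nu_{k_r}}{S_{k_1}\cdots S_{k_{r-1}}}.
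$$
We have $\sum_{l\ge k}\nu_l\le C\nu_k$. For $r=4$ we also use $S_{k_2}\ge S_{\kappa_+}$. With $\xi_j=\sum_{k\le\kappa_-}\xi_{jk}$, it follows that
$$
E\xi_j^2\le C\Omega^2,\qquad E\xi_j^4\le C\Omega^4/S_{\kappa_+},\qquad E(\xi_j-\xi_{j0})^2\le Cm\Gamma. \tag{11}
$$
For each of the at most four levels with $\kappa_-<k\le\kappa_+$,
$$
E\xi_{jk}^2\le Ct_k^{-3/2}/S_k\le Cm/T^2. \tag{12}
$$

**Step 3: linearization.** Put
$$
\hat A_k=\frac1{mS_k}\sum_jI_{jk}D_j,\qquad\bar e_k=\frac1{mS_k}\sum_jI_{jk}e_{jk}.
$$
Independence across groups gives $\sum_kE\|\hat A_k-\bar D_k\|^2\le C\epsilon_m^2$ and $\sum_kE\|\bar e_k\|^2\le C\Omega^2/m$. With probability tending to one, all $\hat A_k$ thus have uniformly bounded inverses, and $\hat\delta_k-\delta_k=\hat A_k^{-1}\bar e_k$. Moreover,
$$
\sum_k\|\hat A_k^{-1}-\bar D_k^{-1}\|^2=O_p(\epsilon_m^2).
$$
Apply the Cauchy–Schwarz inequality over $k$, use (12) for the levels above $\kappa_-$, and use Lemma 2(i) for the bias. The result is
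$$
\eta'(\hat\delta-\delta(\tau))=\frac1m\sum_j\xi_j+O_p\Big(\frac{\epsilon_m\Omega}{\sqrt m}+\frac1T\Big). \tag{13}
$$
The theorem follows from (10), (11) and $T^{-2}\le12\Gamma$. $\blacksquare$

### A.4 Proof of Theorem 2: Adaptive inference

We first show that either condition implies
$$
\Gamma\to0,\qquad\Omega\le C\nu_0,\qquad\sqrt m/T=o(\nu_0). \tag{14}
$$
Under (b), this follows from (10) and $T^{-2}\le12\Gamma$.

Under (a), $m\Gamma\le n^{-3/2}\sum_{k\ge1}2^{-3k/2}/s_k\le Cn^{-3/2}$, which gives the first two claims. For $k=\kappa_-+1$ we have $mS_k<2\sqrt{t_k}$, and so
$$
\frac{m}{T^2\nu_0^2}\le\frac{4mn}{t_k^2}\le8\,n^{-1/2}\,\frac{2^{-3k/2}}{s_k}.
$$
Both $n^{-1/2}$ and $2^{-3k/2}/s_k$ are bounded, and each vanishes as its own index diverges. Since $n2^k=2T\to\infty$, their product tends to zero. This proves (14).

On $\{n_j<2n\}$, $\xi_j=\xi_{j0}$. Assumption 6 and (11) thus give $E\xi_j^2\asymp\nu_0^2$ and
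$$
\frac{E\xi_j^4}{m(E\xi_j^2)^2}\le\frac C{mS_{\kappa_+}}\le C\epsilon_m^2\to0 .
$$
Lyapunov's theorem, (13) and (14) show that $\sqrt m\,\eta'(\hat\delta-\delta(\tau))/(E\xi_j^2)^{1/2}$ is asymptotically standard normal.

For a variable indexed by groups, write $|X|_m^2=m^{-1}\sum_j\|X_j\|^2$. The last display and Chebyshev's inequality give $|\xi|_m^2/E\xi_j^2\xrightarrow{p}1$. We have $\sqrt m\,\widehat{se}=|\hat\xi|_m$, where
$$
\hat\xi_j=\sum_{k\le\hat\kappa}\frac{I_{jk}}{S_k}\,\eta'\hat A_k^{-1}\{e_{jk}-D_j(\hat\delta_k-\delta_k)\}.
$$
With probability tending to one,
$$
|\hat\xi-\xi|_m\le\sum_k\|\hat A_k^{-1}-\bar D_k^{-1}\|\,\Big|\frac{I_{\cdot k}e_{\cdot k}}{S_k}\Big|_m+C\sum_k\|\bar e_k\|\,\Big|\frac{I_{\cdot k}}{S_k}\Big|_m+\sum_{\kappa_-<k\le\kappa_+}|\xi_{\cdot k}|_m .
$$
Taking expectations shows that $\sum_k|I_{\cdot k}e_{\cdot k}/S_k|_m^2=O_p(\Omega^2)$ and $\sum_k|I_{\cdot k}/S_k|_m^2=O_p(m\epsilon_m^2)$. By Cauchy–Schwarz and (12),
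$$
|\hat\xi-\xi|_m=O_p(\epsilon_m\Omega+\sqrt m/T)=o_p(\nu_0).
$$
Hence $m\,\widehat{se}^{\,2}/E\xi_j^2\xrightarrow{p}1$, which proves the order of $\widehat{se}$ and the normal limit. The last statement of the theorem follows from the third bound in (11), because $m\Gamma=o(\nu_0^2)$ in the stated cases. $\blacksquare$

### A.5 Lemma 4: What a small group reveals

Write $d_H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$. This distance is subadditive over independent observations, does not increase when variables are integrated out, and is bounded by the Kullback–Leibler divergence.

We use Le Cam's two-point bound (Tsybakov, 2009, Chapter 2). If two laws of the sample satisfy $d_H^2\le1/4$ and their targets differ by $2s$, then under one of them any estimator errs by at least $s$ with probability at least $1/4$.

Fix an odd integer $q\ge3$. Constants in this subsection depend only on $q$ and $\tau$. Let $y_0=\Phi^{-1}(\tau)$. Choose a real Schwartz function $\chi$ with $\chi(0)=1$ whose Fourier transform is supported in $\{1\le|\omega|\le1+1/q\}$. For real $t\ge1$, define
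$$
\chi_t(y)=\chi\big(\sqrt t\,(y-y_0)\big),\qquad g_t(y)=\frac{(\varphi\chi_t)'(y)}{\varphi(y)}=\chi_t'(y)-y\chi_t(y).
$$
The Fourier transform of $g_t$ is supported in $\{\sqrt t\le|\omega|\le(1+1/q)\sqrt t\}$. In addition,
$$
\int g_t\varphi=0,\qquad\sup|g_t|\le C\sqrt t,\qquad\int g_t^2\,dy\le C\sqrt t,\qquad\sup|(\varphi g_t)'|\le Ct .
$$

Let $\mathcal T\subset[1,\infty)$ be a finite set whose successive elements have ratio at least 2, and let $\bar t=\max\mathcal T$. Take amplitudes $\varepsilon_t>0$ with
$$
\sqrt{\bar t}\,\sum_{t\in\mathcal T}\varepsilon_t\sqrt t\le c_0, \tag{15}
$$
where $c_0\le1$ is a sufficiently small constant. Put $g=\sum_t\varepsilon_tg_t$ and $f_\pm=\varphi(1\pm g)$.

By (15), $\sup|g|\le1/(2\sqrt{\bar t})$. Thus $f_\pm$ are densities between $\varphi/2$ and $3\varphi/2$, and their derivatives are uniformly bounded. They define admissible functions $\vartheta_\pm$ in (6). Their distribution functions are $\Phi\pm\varphi\sum_t\varepsilon_t\chi_t$, which equal $\tau\pm\varphi(y_0)\sum_t\varepsilon_t$ at $y_0$. Therefore
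$$
c\sum_t\varepsilon_t\le\vartheta_-(\tau)-\vartheta_+(\tau)\le C\sum_t\varepsilon_t. \tag{16}
$$

**Lemma 4 (Information in one group).** *Suppose that $q=3$ or that $\mathcal T$ has one element. Consider a group in (6) with given treatments, at most $N$ treated members and at most $2N$ members in all, where $N\ge\sigma_\alpha^{-2}$. The laws $P_\pm$ of its outcomes under $\vartheta_\pm$ satisfy*
$$
d_H^2(P_+,P_-)\le C\sum_{t\in\mathcal T}\varepsilon_t^2\sqrt t\;N\min(1,N/t)^{q-1}.
$$

*Proof.* Put $\rho_t=\varepsilon_t^2\sqrt t$ and $\rho=\sum_t\rho_t$. The $g_t$ have disjoint spectra because $1+1/q<\sqrt2$. Hence $\int g^2\varphi\le\int g^2dy\le C\rho$, and the same holds for every partial sum over $t$. Also $\bar t\rho\le1$ by (15).

If $N>\bar t$, revealing the group effect gives $d_H^2\le2N\int g^2\varphi\le CN\rho$, as required. Assume from now on that $N\le\bar t$.

**Step 1: expansion of the likelihood ratios.** Let $E_0$ refer to the model with $\vartheta=0$. Write $\alpha$ for the group effect, $y$ for the vector of outcomes, and $e=y-\alpha\mathbf 1$. The likelihood ratios of $P_\pm$ relative to this model are
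$$
\mathcal L_\pm=E_0\Big[\prod_{i\text{ treated}}(1\pm g(e_i))\ \Big|\ y\Big].
$$
By the inequality of arithmetic and geometric means,
$$
\mathcal L_++\mathcal L_-\ge2(1-\sup g^2)^{N/2}\ge1.
$$
Thus $d_H^2\le E_0(\mathcal L_+-\mathcal L_-)^2$.

Let $U_r(g)$ be the sum of $\prod_{i\in A}g(e_i)$ over all sets $A$ of $r$ treated members. Then
$$
\mathcal L_+-\mathcal L_-=2\sum_{r\text{ odd}}E_0[U_r(g)\mid y].
$$
The $U_r(g)$ are orthogonal, with $E_0U_r(g)^2\le(CN\rho)^r/r!$. Conditional expectation is a contraction. The terms with $r\ge q$ therefore have total second moment at most
$$
C(N\rho)^q\le CN\rho\,(N/\bar t)^{q-1},
$$
which is within the claimed bound.

**Step 2: the group effect hides the remaining terms.** We show that, for odd $r<q$ and $t\ge N$,
$$
E_0\big(E_0[U_r(g_t)\mid y]\big)^2\le C(N\sqrt t)^r(N/t)^q. \tag{17}
$$
Regard $U_r(g_t)$ as a function $U(e)$. For fixed $y$, the function $\alpha\mapsto U(y-\alpha\mathbf 1)$ is a Schwartz function. Each of its frequencies is a sum of $r$ numbers with absolute values in $[\sqrt t,(1+1/q)\sqrt t]$. Because $r$ is odd, such a sum has absolute value at least
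$$
\sqrt t\,\Big(1-\frac{r-1}{2q}\Big)\ge\frac{\sqrt t}2.
$$

Choose a real function $G$ whose Fourier transform is smooth and equals $(\mathrm i\omega)^{-q}$ for $|\omega|\ge1/2$. This transform and its derivative are square integrable, so $G$ is integrable. Set
$$
G_t(s)=t^{(1-q)/2}G(\sqrt t\,s),\qquad V(e)=\int G_t(s)\,U(e+s\mathbf 1)\,ds .
$$
Then $\int|G_t|=Ct^{-q/2}$. The Fourier transform of $G_t$ equals $(\mathrm i\omega)^{-q}$ for $|\omega|\ge\sqrt t/2$, so
$$
\partial_\alpha^qV(y-\alpha\mathbf 1)=U(y-\alpha\mathbf 1).
$$

Under $E_0$, the law of $\alpha$ given $y$ is normal with precision at most $2N+\sigma_\alpha^{-2}\le3N$. Integrate by parts $q$ times against this normal density and apply Cauchy–Schwarz. The $q$-th Hermite polynomial has second moment $q!$, so
$$
\big(E_0[U(e)\mid y]\big)^2\le q!\,(3N)^q\,E_0[V(e)^2\mid y].
$$
Minkowski's inequality gives
$$
E_0V(e)^2\le Ct^{-q}\sup_sE_0U(e+s\mathbf 1)^2 .
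$$

It remains to bound the supremum. Let $b=E_0g_t(e_1+s)$. Plancherel's identity and the support of the spectrum give $b^2\le C\sqrt t\exp(-t)$, uniformly in $s$. Since $N\le t$, we have $(Nb)^2\le CN\sqrt t$. Also $E_0g_t(e_1+s)^2\le C\sqrt t$. Grouping pairs of sets by the size $l$ of their intersection yields
$$
E_0U(e+s\mathbf 1)^2\le\sum_{l=0}^r(CN\sqrt t)^l(Nb)^{2(r-l)}\le C(N\sqrt t)^r .
$$
This proves (17).

**Step 3: conclusion.** If $\mathcal T=\{t\}$, multiply (17) by $\varepsilon_t^{2r}$. Since $N\rho_t\le1$, each odd $r<q$ contributes at most $CN\rho_t(N/t)^q$.

If $q=3$, only $r=1$ remains, and $U_1(g)$ is linear in $g$. The components with $t<N$ contribute at most $CN\sum_{t<N}\rho_t$. By (17), Minkowski's inequality and Cauchy–Schwarz, the others contribute at most
$$
C\Big(\sum_{t\ge N}(N\rho_t)^{1/2}(N/t)^{3/2}\Big)^2\le C\Big(\sum_{t\ge N}\frac Nt\Big)\sum_{t\ge N}N\rho_t(N/t)^2 .
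$$
The sum in parentheses on the right is at most 2. $\blacksquare$

### A.6 Proof of Theorem 3: Minimax lower bound

**Step 1: the parametric term.** Compare $\vartheta=0$ with a constant $\vartheta=s$.

For a group-level treatment, the divergence is at most $ms^2/(2\sigma_\alpha^2)$. This gives a lower bound $c\sigma_\alpha/\sqrt m$, which is of order $\nu_0/\sqrt m$ because $\sigma_\alpha^2\ge1/n$.

For an individual-level treatment, the divergence is at most $mE[n_j]s^2/2$. Since $a>1$, $E[n_j]\le Cn$. The lower bound is $c/\sqrt{mn}=c\nu_0/\sqrt m$.

It remains to prove a lower bound of order $\sqrt\Gamma$.

**Step 2: averaging over sizes.** Take $q=3$ if $a<3$, and otherwise take any odd $q>a$. For any $a'<a<a''$, regularity gives
$$
c\,2^{-a''(l-k)}\le s_l/s_k\le C\,2^{-a'(l-k)}\qquad(l\ge k). \tag{18}
$$
Choose $a'>1$ and $a''<q$. Splitting the sizes into the ranges $[t_l,t_{l+1})$ and summing two geometric series yields
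$$
E\big[n_j\min(1,n_j/t_k)^{q-1}\big]\le\sum_{l\ge0}s_lt_{l+1}\min(1,t_{l+1}/t_k)^{q-1}\le Ct_ks_k .
$$
Sizes and treatments have the same law under both hypotheses. Apply Lemma 4 with $N=n_j$ and $\mathcal T=\{t_k:k\in\mathcal K\}$, for a set $\mathcal K$ chosen below. For the whole sample,
$$
d_H^2\le Cm\sum_{k\in\mathcal K}\varepsilon_{t_k}^2\,s_kt_k^{3/2}\le C\sum_{k\in\mathcal K}\varepsilon_{t_k}^2/\Gamma_k. \tag{19}
$$

**Step 3: the amplitudes.** Let $\kappa$ be the smallest $k\ge1$ with $ms_k\le\sqrt{t_k}$, and take any $\bar k$ with $1\le\bar k\le\kappa$. Let $\mathcal K=\{1,\dots,\bar k\}$ if $a<3$, and $\mathcal K=\{\bar k\}$ otherwise. Put
$$
\Lambda=\sum_{k\in\mathcal K}\Gamma_k,\qquad\varepsilon_{t_k}=c_1\Gamma_k/\sqrt\Lambda .
$$

We verify (15). First, $\Gamma_\kappa t_\kappa\le1/t_\kappa$. If $\kappa\ge2$, then (18) and $ms_{\kappa-1}>\sqrt{t_{\kappa-1}}$ give
$$
\sum_{1\le k<\kappa}\Gamma_kt_k\le\sum_{1\le k<\kappa}\frac1{ms_k\sqrt{t_k}}\le\frac C{ms_{\kappa-1}\sqrt{t_{\kappa-1}}}\le\frac C{t_\kappa}.
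$$
By Cauchy–Schwarz, the left side of (15) is at most $c_1(t_\kappa\sum_{k=1}^\kappa\Gamma_kt_k)^{1/2}\le Cc_1$.

By (19), $d_H^2\le Cc_1^2$. Choose $c_1$ small enough that (15) holds and $d_H^2\le1/4$. This choice does not depend on $m$, $n$ or $\bar k$. By (16), the two targets differ by at least $c\sqrt\Lambda$.

**Step 4: part (i).** Take $\bar k=\kappa$. We have $\sum_{k>\kappa}\Gamma_k\le t_\kappa^{-2}\le2\Gamma_\kappa$. If $a\ge3$ and $\kappa\ge2$, then (18) with $a'>3/2$ also gives
$$
\sum_{1\le k<\kappa}\Gamma_k\le\frac C{ms_{\kappa-1}t_{\kappa-1}^{3/2}}\le\frac C{t_{\kappa-1}^2}\le C\Gamma_\kappa .
$$
Thus $\Gamma\le C\Lambda$ in both cases. The two-point bound and Step 1 prove part (i).

**Step 5: part (ii).** Fix $\bar k$ and let $m\to\infty$. Then $\kappa\to\infty$, so Step 3 applies for large $m$, and
$$
m\Lambda\to n^{-3/2}\sum_{k\in\mathcal K}\frac{2^{-3k/2}}{s_k}.
$$
The limit can be made arbitrarily large by the choice of $\bar k$. For $a<3$, this is because (5) fails. For $a\ge3$, the individual terms diverge. Finally, $g$ is a combination of finitely many fixed Schwartz functions with coefficients of order $m^{-1/2}$, which gives the bounds on its derivatives. $\blacksquare$

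### A.7 Proof of Corollary 1: The 3/2 threshold

Since $S$ is monotone, the integral converges if and only if (5) holds with $s_k=S(t_k)$. If it converges, then $\Gamma=O(1/m)$ and Theorem 1 applies. If it diverges, then the exponent of regular variation is at least $3/2$ by (18), and Theorem 3(ii) applies. $\blacksquare$

### A.8 Proof of Proposition 1: Both ingredients are needed

Use Lemma 4 with $\mathcal T=\{t\}$ and $\varepsilon_t=c_1/t$, where $c_1\le c_0$. By (16), the targets differ by an amount of exact order $1/t$. A group of size $N\le t$ satisfies
$$
d_H^2\le Cc_1^2(N/t)^q. \tag{20}
$$

**Part (i).** Give groups with $n_j\le t^{a'/a}$ the functions $\vartheta_\pm$. Give the larger groups the constant functions equal to $\vartheta_\pm(\tau)$. Under each hypothesis, the value at $\tau$ is common to all sizes.

Choose $q$ with $q(1-a'/a)\ge2+a'$. By (20), each of the smaller groups contributes at most $Ct^{-2-a'}$ to $d_H^2$. In a larger group, the two hypotheses differ only by a shift of the normal group effect, so it contributes at most $Ct^{-2}$. Such a group occurs with probability at most $Ct^{-a'}$. The total is at most $Cmt^{-2-a'}$. Taking $t$ to be a large multiple of $m^{1/(2+a')}$ proves the claim.

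**Part (ii).** Take $t=nm^{1/q}$ and $c_1$ small. Then (20) gives a lower bound $cn^{-1}m^{-1/q}$. The constant shift in Step 1 of Section A.6 gives $cm^{-1/2}$. Finally,
$$
\max\big(m^{-1/2},\,n^{-1}m^{-1/q}\big)\ge\big(m^{-1/2}\big)^{2/3}\big(n^{-1}m^{-1/q}\big)^{1/3}\ge(mn)^{-1/3-1/(3q)} .
$$
Choose $q\ge1/(3\iota)$. $\blacksquare$
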